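# Optimal Fault Tolerance for Black-Box Applications: Time vs. Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the time and energy that *any* fault-tolerance protocol must spend on a parallel application whose steps are indivisible black boxes. Protocols may checkpoint, encode, migrate, replicate and adapt. We assume independent failures, free logging of application messages, long runs and large states. With one processor per task and a global synchronization at every step, we determine the time/energy frontier with exact leading constants, for many tasks and checkpoints that are short compared with the mean time between failures (MTBF). In particular, no protocol improves on the leading Young/Daly overhead with blocking I/O. For every vertex-transitive communication graph, we determine the frontier up to absolute constants, when checkpoints are cheap compared with an effective MTBF and the ratio of compute to static power is not extreme. On a torus, this effective MTBF stops decreasing as the machine grows. Periodic checkpointing with local rollback attains both frontiers.

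## 1 Introduction

Large parallel applications survive failures by saving their state at regular intervals. For a checkpoint of duration $C$ and a platform with MTBF $\mu$, Young [1] and Daly [2] obtain a period of about $\sqrt{2C\mu}$ and a time overhead of about $\sqrt{2C/\mu}$. Aupy, Benoit, Hérault, Robert and Dongarra [3] added non-blocking checkpoints and the power drawn by I/O. They found that time and energy call for different periods, and they quantified the resulting trade-off.

These formulas tune one parameter of one protocol. Periodicity is optimal among checkpoint placements under exponential failures [4], but there are many other ways to tolerate failures. They include uncoordinated checkpointing with message logging [5], parity checkpoints [6] and replication [7]. Earlier analyses compare such protocols with one another, for time [8] or for energy [9, 10]. Lower bounds are known for completing independent tasks under adversarial crashes [11], and coding yields efficient simulations in related models [12]. To our knowledge, no result says whether a better protocol could remove the conflict found in [3].

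We show that the conflict cannot be removed if the application is treated as a black box. A protocol may write arbitrary functions of its data, run any step on any processor, and react to the whole failure history. It may not exploit the algebra of the application, as in [13], or split a task over several processors, as in [14]. Processor speeds are fixed, failures are independent, and every bit that leaves a processor has the same price. Application messages are logged at no charge.

The protocol that meets our lower bounds is known. Its energy advantage is studied in [9, 10]. Gamell et al. [15] observed and modeled the fact that, on stencils, it lets distant failures mask one another. Our main technical contribution is the lower bound. Its proof adapts an idea of Alwen et al. [16] for the memory-hardness of scrypt: simulate many hypothetical futures side by side, and count the values that they predict. Random-oracle arguments have also been used to bound the energy of memory transfers, without failures [17].

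For long runs and large states, our contributions are the following.

- **Exact frontier (Theorem 1).** For globally synchronized applications with one processor per task, we find the minimum of each fixed weighted sum of the time and energy overheads, as the number of tasks and $\mu/C$ grow. We exclude only the case where writing has no weighted cost. The time-optimal strategy of [3] is optimal to first order among all protocols. Its energy-optimal strategy is not, and we give the exact factor.
- **A product law (Theorem 2).** On every vertex-transitive graph, the product of the time overhead and the I/O volume is at least of order $1/\mu_G$, for an explicit effective MTBF $\mu_G$. This allows spare processors. It requires a slowdown of at most two, and total computation bounded away from twice the useful work.
- **The frontier on every such graph (Theorem 3).** With one processor per task, checkpoints cheap compared with $\mu_G$, and a mild bound on compute power, every protocol is matched by a periodic one in both objectives at once, up to absolute constants.

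## 2 Model

We describe the application, then the protocols, and finally the two objectives. The I/O and power parameters follow [3].

### 2.1 Application

The application has $N$ tasks, which are the vertices of a connected vertex-transitive graph $G$. Let $\nu(r)$ be the size of a ball of radius $r$. The complete graph models a global synchronization at every step, and a torus models a stencil.

Each task runs $n$ steps. Step $z=(v,t)$ has *level* $t$. It computes the $M$-bit state $x_z=F_z(x_{z^-})$, where $z^-=(v,t-1)$. The initial states are public. A step also consumes messages from its neighbors. These are logged for free, and we absorb them into $F_z$. Thus $(v,t)$ is *enabled* once all steps $(u,t-1)$ with $\operatorname{dist}(u,v)\le1$ are completed. Level 1 is enabled from the start.

Time proceeds in rounds. In one round, a processor may make one *call* $(z,y)$ to an enabled step, which returns $F_z(y)$. The call is *valid* if $y=x_{z^-}$. A step is *completed* when a valid call to it first returns. Calls are the only access to the functions $F_z$.

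Our upper bounds hold for every application. Our lower bounds hold in expectation for the *random application*, in which the $F_z$ are independent uniformly random functions. They therefore also hold in the worst case.

### 2.2 Failures and protocols

There are $P\ge N$ processors. Each one fails in each round with probability $p$, independently. A failure cancels the actions of that processor in that round and erases its memory. We set
$$\mu_{\rm ind}=1/p,\qquad \mu=\mu_{\rm ind}/N,\qquad \mu_G=\min\{r\in\mathbb Z_{\ge1}: p\,r\,\nu(r)\ge1\}.$$
Informally, $\mu_G$ is the time one waits for a failure that is close enough to be felt within that time. For the complete graph, $\mu_G=\lceil\mu\rceil$. Minimality gives $p\mu_G\le2$.

Processors communicate through a reliable store. Each can write up to $M/C$ bits per round. Writing one state costs $a=(1-\omega)C$ rounds of computation, where $\omega\in[0,1]$ is the overlap factor. Precisely, in any $k$ consecutive rounds, each processor satisfies
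$$\#\text{calls}+\frac aM\,\#\text{bits written}\le k+1.\tag{1}$$
A failure causes a downtime of $D$ rounds, and reading a state takes $R$ rounds. We assume that $C,R,D,a$ and $M/C$ are integers, with $C\ge1$ and $R,D\le C$.

A *protocol* chooses the call and the written string of each processor in each round. The choice may depend arbitrarily on:

- the processor's own memory, which is unlimited;
- the store, including who wrote each string and when;
- the history of failures and completed steps;
- a shared random string.

Computations other than calls are free. The lower bounds even allow free, instantaneous reading and no downtime. Sending data to another processor counts as writing it, so in-memory and parity checkpoints are included.

### 2.3 Time and energy

Let $\mathcal T$ be the round in which the last step is completed. The energy $\mathcal E$ has three parts:

- $\mathcal P_{\rm Static}$ per processor and per round;
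- $\mathcal P_{\rm Cal}=\alpha\mathcal P_{\rm Static}$ per call;
- $\mathcal P_{\rm I/O}=\beta\mathcal P_{\rm Static}$ per unit of I/O time, that is, per round of reading or per $M/C$ bits written.

Cancelled actions are charged too. The *time overhead* and the *energy overhead* are
$$\tau=\frac{\mathbb E\mathcal T}{n}-1,\qquad \varepsilon=\frac{\mathbb E\mathcal E}{Nn\,\mathcal P_{\rm Static}}-(1+\alpha).$$
We also use the redundant work, the write volume, and the overhead in processor time:
$$\phi=\frac{\mathbb E[\#\text{calls}]}{Nn}-1,\qquad \iota=\frac{\mathbb E[\#\text{bits written}]}{MNn},\qquad \hat\tau=\frac PN(1+\tau)-1 .$$
All are nonnegative, and
$$\varepsilon\ge\hat\tau+\beta C\iota.\tag{2}$$
Throughout, $h=\lceil4\log_2(2PnM)\rceil$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

## 3 Periodic checkpointing with local rollback

In this section $P=N$, and processor $v$ runs task $v$. Fix an integer period $T\ge2C$.

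In protocol $\mathrm{Local}(T)$, all processors follow the same script of one-round *slots*, grouped into periods of $T$ slots. During the first $C$ slots of a period, a processor writes the state that it held when the period began. Every slot executes the next step, except the $a$ slots $i\le C$ with $\lceil ia/C\rceil>\lceil(i-1)a/C\rceil$. This spacing ensures (1). The script ends with step $n$, so its length $m$ satisfies
$$m\le T\Big\lceil\frac n{T-a}\Big\rceil\le\frac{nT}{T-a}+T.$$
A processor performs a new slot as soon as it and its neighbors have completed the previous one.

After a failure, a processor waits out the downtime and reads its last complete checkpoint, or the initial state. It then replays the script from the start of the corresponding period. Suppose that its first uncompleted slot is the $i$-th of a period. Barring another failure, it is ready for that slot after at most $\lambda_i-1$ rounds, where
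$$\lambda_i=D+R+i+T\,\mathbf 1_{i\le C}\le3T.$$

On the complete graph we also use a variant, $\mathrm{Sync}(T)$. Here all processors begin each new slot together, once all have completed the previous slot and none is recovering.

### 3.1 Execution time

**Proposition 1.** *If $G$ is complete and $2C\le T<\mu/3$, then $\mathrm{Sync}(T)$ satisfies*
$$1+\tau\le\Big(\frac T{T-a}+\frac Tn\Big)\Big(1+\frac{T/2+4C}{\mu-3T}\Big).$$

*Proof.* Consider the $i$-th slot of a period. With probability $\pi\ge1-1/\mu$, no processor fails in its first round, and it takes one round. Otherwise it ends at the latest after $\lambda_i$ consecutive failure-free rounds. This also covers a processor that fails after completing the slot, since $\lambda_{i+1}-1\le\lambda_i$ with indices modulo $T$.

The expected wait for such a sequence is $\sum_{k=1}^{\lambda_i}\pi^{-k}\le\lambda_i/(1-3T/\mu)$. The slot thus lasts at most $1+\lambda_i/(\mu-3T)$ rounds in expectation. Finally, the average of $\lambda_i$ over a period is $D+R+(T+1)/2+C\le T/2+4C$. ∎

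On other graphs, recoveries overlap, and only failures on a critical path matter. We count them by a first-moment argument, as for longest chains of random points [18], combined with Ruzsa's covering argument [19].

**Proposition 2.** *If $2C\le T\le\mu_G/100$ and $n\ge\mu_G\log_2(N\mu_G)$, then $\mathrm{Local}(T)$ satisfies $\tau=O(a/T+T/\mu_G)$.*

*Proof.* Put $L=3T$, and let $r$ be the largest multiple of $L$ with $4r<\mu_G$. Then $r\ge\mu_G/5$ and $2L/r\le1/3$.

*Growth of balls.* Put $\Gamma=\nu(4r)/\nu(r)\ge1$. In a ball of radius $3r$, choose a maximal set of centers at pairwise distances greater than $2r$. Their balls of radius $r$ are disjoint and lie in a ball of radius $4r$, so there are at most $\Gamma$ centers. Their balls of radius $2r$ cover the original ball. Hence $\nu((j+1)r)\le\Gamma\nu(jr)$ for $j\ge2$. The same inequality holds for $j=1$ by the definition of $\Gamma$. Since $4pr\,\nu(4r)<1$, we obtain
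$$p\,r\,\nu(jr)\le\Gamma^{j-2}/4\qquad(j\ge1).\tag{3}$$

*Blocked points on a walk.* Call $(v,s)$ *blocked* if processor $v$ fails in one of the rounds $s-L+1,\dots,s$. A *walk* moves along at most one edge per round.

Let $J\ge1$, $k\ge0$ and $q=2J+k$. Suppose that a walk meets $Lq$ blocked points by round $Jr$. Then it meets $q$ blocked points $(v_i,s_i)$ whose rounds $s_1<\dots<s_q$ are congruent modulo $L$. Let $v_0$ be its starting vertex, $s_0=0$, and $j_i=\lceil(s_i-s_{i-1})/r\rceil$. Then $\sum_i(j_i-1)\le J$.

Given the residue, the previous point and $j_i$, there are at most $(r/L)\nu(j_ir)$ choices for $(v_i,s_i)$. The chosen points are blocked independently, each with probability at most $Lp$. By (3), such a walk exists with probability at most
$$LN\binom{q+J}{q}4^{-q}\,\Gamma^{J-q}\le LN\,2^{-J-k}.$$
Let $k^*$ be the least $k$ for which no such walk exists for any $J$. Then $\Pr(k^*>k)\le LN2^{-k}$, so $\mathbb Ek^*\le\log_2(LN)+3$.

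*The critical walk.* Let $f(v,j)$ be the round in which $v$ first completes slot $j$, with $f(v,0)=0$. These times are almost surely finite. Start from a pair $(v,m)$ with $f(v,m)=\mathcal T$. From $(v,j)$, move to $(u,j-1)$, where $u$ maximizes $f(u,j-1)$ subject to $\operatorname{dist}(u,v)\le1$. Place the walk at $v$ during the rounds in $(f(u,j-1),f(v,j)]$.

In all these rounds, $v$ is allowed to perform slot $j$. It completes the slot in any round that is not blocked, so every round but the last is blocked. Therefore $\mathcal T\le m+L(2\lceil\mathcal T/r\rceil+k^*)$, which gives
$$\mathbb E\mathcal T\le\frac{m+L(\log_2(LN)+5)}{1-2L/r}.$$
The claim follows from $m\le n(1+2a/T)+T$ and the bounds on $r$ and $n$. ∎

### 3.2 Energy consumption

For either protocol, the energy is accounted for as follows.

- Static power contributes $\tau$ to the overhead.
- The script of each task makes $n$ calls and spends at most $C\lceil n/(T-a)\rceil$ rounds writing.
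- A failure adds at most $T+C\le2T$ calls and $R+2C\le3C$ rounds of I/O, including the cancelled round.
- By Wald's identity, the expected number of failures is $pNn(1+\tau)$.

Summing these terms gives
$$\varepsilon\le\tau+\beta C\Big(\frac1{T-a}+\frac1n\Big)+p(1+\tau)(2\alpha T+3\beta C).\tag{4}$$

## 4 Optimal protocols

We now fix an arbitrary protocol and run it on the random application. We first relate the bits that it writes to the delays that failures would cause. We then treat the complete graph, and finally all vertex-transitive graphs.

### 4.1 The cost of a failure

We cannot simply count checkpoints, because a written string may encode several states. Nor can we count the states that are read back, because failures are rare and most written data may never be read. Instead, we consider many hypothetical failures at once.

Let $s(z)$ be the first round containing a valid call to $z$, and let $c(z)$ be the round in which $z$ is completed. The *first attempt* at $z$ is the valid call made in round $s(z)$ by the lowest-numbered processor.

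We generate failures from independent coins of bias $p$: one coin $\xi_z$ for each step, and one for each pair of a processor and a round. A processor making the first attempt at $z$ fails in that round exactly when $\xi_z=1$. In all other cases it uses its own coin for that round. Each coin is consulted at most once, and the choice of coin does not depend on unseen coins. The failures therefore have the required law. We call $z$ *marked* if $\xi_z=1$.

Let $\mathcal R^z$ be the run obtained by setting $\xi_z=1$ and changing nothing else. Let $g(z)$ be the value of $c(z)-s(z)$ in $\mathcal R^z$. Two facts will be used repeatedly:

- $g(z)$ does not depend on $\xi_z$;
- if $z$ is marked, then $c(z)=s(z)+g(z)$ in the actual run.

A *slab* is the set of steps in $\ell$ consecutive levels. Its *window* runs from the first valid call in the slab to the round in which the whole slab is completed. Let $W$ be the length of the window, and $B$ the number of bits written during it.

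For each processor, cut the window after each of its failures. The pieces are called *lives*. A step of the slab is *private* to a life if all valid calls to it in the window belong to that life. Let $Y$ be the set of private steps. Every other step of the slab is called at least twice, so
$$\#\text{calls in the window}\ge2N\ell-|Y|.\tag{5}$$

**Lemma 1.** *Assume $M\ge2h$ and $\tau\le1$. For each slab there is a random variable $K\le N\ell$ such that*
$$|Z|^2\le2K\sum_{z\in Z}g(z)\quad\text{for every }Z\subseteq Y,\tag{6}$$
*and, with probability at least $1-2/n$,*
$$K\le N+\frac{B+3hPW}{M-h}.\tag{7}$$

*Proof.* Generate the application from independent uniform states $x_z$ and independent random functions $F_z^0$. Set $F_z(x_{z^-})=x_z$, and $F_z=F_z^0$ elsewhere. Fix the $F_z^0$, all coins and the protocol's random string. Only the $Nn$ states remain random.

*Step 1: guessing is hard.* A *test* $(z,y)$ is positive, and returns $x_z$, if $y=x_{z^-}$. Otherwise it returns "no". One test simulates one call. A positive test *reveals* both $x_{z^-}$ and $x_z$. It is a *guess* of $x_{z^-}$ if that state is not initial and had not been revealed before.

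A deterministic algorithm with at most $2^h$ tests makes $k$ or more guesses with probability at most $2^{-k(M-h)}$. To see this, list the positions of its first $k$ guesses. Then list the other $Nn-k$ states: first those revealed up to the $k$-th guess, in order of appearance, and then the rest in a fixed order. These lists suffice to replay the algorithm and recover all states, because before the $k$-th guess a test on an unrevealed input is positive only at a listed position. Hence at most $2^{hk}2^{M(Nn-k)}$ state vectors produce $k$ guesses.

*Step 2: the record of a life.* Suppose $\mathcal T\le2n^2$. Consider a life $\Lambda$ that lasts $W_\Lambda$ rounds and writes $B_\Lambda$ bits. Its *record* starts with $h$ bits giving the processor and the first round. For each round, it then contains $h$ bits followed by the written string. These $h$ bits give the step validly called (if any), the length of the string, and whether this is the last round. Records form a prefix-free set, and this one has length $h+hW_\Lambda+B_\Lambda$.

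*Step 3: the predictor.* Given the record, the following algorithm makes tests in two phases.

1. It simulates the actual run from round 1 to the end of the window, except for the computations of $\Lambda$. The record supplies everything in $\Lambda$ that affects the store, the history or the choice of coins. If $\Lambda$ ends before the window does, its processor has lost its memory and can be simulated again.
2. For every step $z$ first attempted by $\Lambda$, it now knows the whole configuration of $\mathcal R^z$ at the end of round $s(z)$. Indeed, the only memory that it did not simulate is erased in that round. It continues all these runs for $n$ *stages*, one round of each run per stage. All tests of a stage are known in advance, and it performs them in order of decreasing level.

This takes at most $2n^2P+Nn^2P\le2^h$ tests. On a record that is not genuine, the predictor follows the same instructions, but stops at an inconsistency or before exceeding these bounds.

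By Step 1, a fixed record $\rho$ yields $(|\rho|+h)/(M-h)$ or more guesses with probability at most $2^{-|\rho|-h}$. By Kraft's inequality, the probability that any record does so is at most $2^{-h}\le1/n$. By Markov's inequality, $\Pr(\mathcal T>2n^2)\le1/n$.

If either event occurs, set $K=N\ell$. Then (6) holds because $g(z)\ge1$ for every private step $z$: its only valid call in round $s(z)$ fails in $\mathcal R^z$. From now on, assume that neither event occurs.

*Step 4: segments.* Call a private step $z$ of $\Lambda$ *saved* if the predictor for $\Lambda$ guesses $x_z$. The total number of saved steps is at most
$$\sum_\Lambda\frac{2h+hW_\Lambda+B_\Lambda}{M-h}\le\frac{B+3hPW}{M-h}.$$

Phase 1 for $\Lambda$ contains no positive test on a private step $z$ of $\Lambda$. If another life validly calls the next step of that task within the window, phase 1 therefore guesses $x_z$. Consequently, if $z$ is not saved and the next step lies in the slab, that step is also private to $\Lambda$.

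Along each task, split the private steps into maximal runs of consecutive steps in which only the last step may be saved. Call these runs *segments*, and let $K$ be their number. Each segment belongs to one life, and ends either at a saved step or at the last level of the slab. This proves (7).

*Step 5: recovery is sequential.* Let $z_1,z_2,\dots$ be a segment of $\Lambda$. We claim that the predictor for $\Lambda$ makes no positive test on $z_j$ before stage $j$.

For $j=1$, this holds because $z_1$ is private. For $j>1$, the step $z_{j-1}$ is not saved. So a positive test on $z_j$ must be preceded by one on $z_{j-1}$. By induction, that test occurs in stage $j-1$ or later. It cannot be in the same stage as the test on $z_j$, because tests are ordered by decreasing level. The claim follows.

The run $\mathcal R^{z_j}$ is among those simulated, so $g(z_j)\ge j$. If $Z$ has $k_i$ steps in the $i$-th segment, then $\sum_{z\in Z}g(z)\ge\sum_ik_i^2/2$. The Cauchy–Schwarz inequality gives (6). ∎

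### 4.2 Global synchronization

**Theorem 1.** *Let $G$ be complete and $w\in[0,1]$. Put*
$$A=(1-\omega+w\beta)C,\qquad\sigma=\sqrt{2A/\mu},$$
*and assume $A\ge1$.*

*(a) If $n\ge\mu$ and $M\ge9h\mu$, every protocol on $P=N$ processors satisfies*
$$(1-w)\tau+w\varepsilon\ge\sigma(1-6\sqrt\sigma).$$
*For $w=1$, this holds for every $P\ge N$.*

*(b) Fix $\omega,\alpha,\beta,w$, and let $N$, $\mu/C$ and $n/\mu$ tend to infinity. With $T=\lceil\sqrt{2A\mu}\,\rceil$, protocol $\mathrm{Sync}(T)$ satisfies $(1-w)\tau+w\varepsilon\le(1+o(1))\sigma$.*

*Proof.* (a) By (2), it suffices to bound $\hat\tau+w\beta C\iota$ from below. We may assume $6\sqrt\sigma<1$ and $\hat\tau\le1$. In particular, $\tau\le1$ and $P\le2N$.

Put $\ell=\lceil\mu\sqrt\sigma\,\rceil$. Since $\mu\sqrt\sigma\ge\mu\sigma^2=2A\ge2$, we have $\ell\le\frac32\mu\sqrt\sigma\le\mu$. Form $\lfloor n/\ell\rfloor$ consecutive slabs of $\ell$ levels. Their windows are disjoint because $G$ is complete, and every remaining level needs a further round. For each slab, define
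$$b=\frac B{NM},\qquad X=\frac{PW}N-\ell+w\beta Cb.$$
Then
$$\sum_{\rm slabs}\mathbb EX\le n(\hat\tau+w\beta C\iota).\tag{8}$$

Fix a slab. Following the task of any step $z$ through the slab shows that $X\ge W-\ell\ge\xi_zg(z)$. Let $\mathcal O$ be the event that no step of the slab is marked, and $\mathcal O_z$ the event that only $z$ is marked. These events are disjoint. Since $g(z)$ does not depend on $\xi_z$, we have $\mathbb E[\mathbf 1_{\mathcal O_z}g(z)]\ge p\,\mathbb E[\mathbf 1_{\mathcal O}\,g(z)]$. Summing over the steps of the slab gives
$$\mathbb EX\ge\mathbb E\Big[\mathbf 1_{\mathcal O}\Big(X+p\sum_zg(z)\Big)\Big].\tag{9}$$

We claim that whenever (7) holds,
$$X+p\sum_zg(z)\ge\ell\sigma-2A-2.\tag{10}$$
This is clear if $PW/N>2\ell$. Otherwise $b\le2\ell$, and (7) with $M\ge9h\ell$ gives
$$\frac KN\le1+b+\frac{8h\ell}{M-h}\le b+2.$$
Put $y=|Y|/N\le\ell$. Summing (1) over all processors and using (5), we get $2\ell-y+ab\le PW/N+2$. Hence $X\ge\ell-y+Ab-2$. Applying (6) with $Z=Y$, and then the arithmetic–geometric mean inequality,
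$$
\begin{aligned}
X+p\sum_zg(z)&\ge\ell-y+A(b+2)+\frac{y^2}{2\mu(b+2)}-2A-2\\
&\ge\ell-y+y\sigma-2A-2 .
\end{aligned}
$$
Since $\sigma\le1$ and $y\le\ell$, this proves (10).

Now $2A+2\le2\mu\sigma^2\le2\ell\sigma^{3/2}$. The probability that both $\mathcal O$ and (7) hold is at least $1-\ell/\mu-2/n\ge1-2\sqrt\sigma$. Thus (9) and (10) give $\mathbb EX\ge\ell\sigma(1-2\sqrt\sigma)^2$. The slabs cover at least $n(1-\frac32\sqrt\sigma)$ levels, so (8) proves the bound.

(b) In this limit, $C=o(T)$ and $T=o(\mu)$. Proposition 1 gives $\tau\le(1+o(1))(a/T+T/(2\mu))$. Since $p=1/(N\mu)$, inequality (4) gives
$$\varepsilon\le\tau+(1+o(1))\beta C/T+o(T/\mu).$$
The weighted sum is therefore at most $(1+o(1))(A/T+T/(2\mu))=(1+o(1))\sigma$. ∎

As $w$ varies, the optimal points describe, to first order, the curve
$$\tau=\frac aT+\frac T{2\mu},\qquad\varepsilon=\tau+\frac{\beta C}T.$$

We can now compare with the global rollback of [3]. It has the same leading time overhead. For $\omega<1$, its optimum $\sqrt{2(1-\omega)C/\mu}$ is therefore optimal among all protocols on $N$ processors. The case $\omega=0$ is the Young/Daly overhead.

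For energy, global rollback adds a term $\alpha T/(2\mu)$, because every processor recomputes. Its minimum is $\sqrt{2(1+\alpha)(1-\omega+\beta)C/\mu}$. To first order, this exceeds the minimum over all protocols by exactly the factor $\sqrt{1+\alpha}$.

### 4.3 General communication graphs

**Theorem 2.** *Consider a protocol on $P\ge N$ processors with $\tau\le1$ and $\phi<1$. Put*
$$\eta=\frac{(1-\phi)^3}{672\,\mu_G}.$$
*If $2/n+6hP/(NM)\le\eta$, then*
$$\tau\,\iota\ge\eta,\qquad\text{and hence}\qquad\tau\,\varepsilon\ge\beta C\eta.$$

*Proof.* The hypothesis implies $M\ge2h$. Apply Lemma 1 to the slab of all $n$ levels. Using $K\le Nn$ when (7) fails, we get
$$\frac{\mathbb EK}{Nn}\le\frac3n+2\iota+\frac{12hP}{NM}\le2(\iota+\eta).\tag{11}$$
Also, $\mathbb E|Y|\ge(1-\phi)Nn$ by (5).

*Random boxes.* Put $r=\mu_G$ and $k=\lceil1/(pr)\rceil$. Then $k\le\nu(r)$ and $1\le prk\le3$. Independently of the run, choose a uniformly random ball of radius $r$ and a uniformly random $k$-subset $U$ of it. Cut the levels into blocks of length $r$ and keep every third block, with a uniformly random offset modulo $3r$. A *box* consists of the steps whose task is in $U$ and whose level is in one kept block. Since all balls have the same size, each step lies in a box with probability $k/(3N)$.

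Let $z=(v,t)$ and $z'=(v',t')$ lie in different boxes, with $t<t'$. Then $t'-t>2r\ge\operatorname{dist}(v,v')$. A chain of dependencies joins them, so $s(z')\ge c(z)+t'-t$. Moreover, $s(z)\ge t$ and $\mathcal T\ge c(z)+n-t$. For any choice of at most one marked step per box, it follows that $\mathcal T\ge n+\sum g(z)$, summed over the chosen steps.

*Averaging.* Choose uniformly among the marked steps of each box. Let $J_z$ be the number of marked steps other than $z$ in the box of $z$. The coin $\xi_z$ is independent of the boxes, $g(z)$ and $J_z$ jointly. Therefore
$$n\tau\ge p\,\mathbb E\sum_{z\text{ in a box}}\frac{g(z)}{1+J_z}\ge\frac{pk}{3N}\,\mathbb E\sum_z\frac{g(z)}{1+\bar J_z}.$$
Here $\bar J_z$ is the average of $J_z$ over the choice of boxes, given that $z$ lies in one. The last step is Jensen's inequality.

We have $\mathbb E\bar J_z\le prk\le3$. Let $Z$ be the set of $z\in Y$ with $\bar J_z\le6/(1-\phi)$. Markov's inequality gives $\mathbb E|Z|\ge(1-\phi)Nn/2$. By (6) and the Cauchy–Schwarz inequality,
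$$\mathbb E\sum_{z\in Z}g(z)\ge\frac{(\mathbb E|Z|)^2}{2\,\mathbb EK}.$$
On $Z$ we have $1+\bar J_z\le7/(1-\phi)$. Combining these bounds with (11) and $pk\ge1/r$,
$$n\tau\ge\frac1{3Nr}\cdot\frac{1-\phi}7\cdot\frac{(1-\phi)^2Nn}{16(\iota+\eta)}.$$
This says $\tau(\iota+\eta)\ge2\eta$. Since $\tau\le1$, we conclude that $\tau\iota\ge\eta$. The bound on $\tau\varepsilon$ follows from (2). ∎

Together with Section 3, this determines the frontier.

**Theorem 3.** *Let $P=N$, and assume*
$$C\le\frac{\mu_G}{200},\qquad\beta C\le\mu_G,\qquad\alpha\le\frac{\mu_{\rm ind}}{\mu_G},$$
$$n\ge10^5\mu_G\log_2(N\mu_G),\qquad M\ge10^5h\mu_G.$$
*Call an integer $T$ admissible if $2C\le T\le\mu_G/100$, and put*
$$\tau_T=\frac aT+\frac T{\mu_G},\qquad\varepsilon_T=\tau_T+\frac{\beta C}T.$$

*(a) For every admissible $T$, protocol $\mathrm{Local}(T)$ has $\tau=O(\tau_T)$ and $\varepsilon=O(\varepsilon_T)$.*

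*(b) For every protocol, there is an admissible $T$ such that $\tau=\Omega(\tau_T)$ and $\varepsilon=\Omega(\varepsilon_T)$.*

*Proof.* (a) Proposition 2 gives $\tau=O(\tau_T)=O(1)$. In (4), use $p\alpha\le1/\mu_G$, $p\le1/T$ and $n\ge T$.

(b) If $\tau>1/4$, take the largest admissible $T$. Then $\tau_T$ and $\varepsilon_T$ are $O(1)$, while $\varepsilon\ge\tau>1/4$.

Otherwise, apply (1) to the whole run to get
$$\phi+a\iota\le\tau+1/n.$$
Hence $\phi\le1/2$, and Theorem 2 applies. It gives $\tau\iota\ge\eta_0$, where $\eta_0=1/(5376\mu_G)$. In particular, $\iota\ge4\eta_0$. The bandwidth limit gives $\iota\le(1+\tau)/C\le2/C$. Thus $\tau\ge\eta_0/2\ge1/n$, and so $a\iota\le2\tau$.

Since $C/2\le1/\iota\le1344\mu_G$, some admissible $T$ is within an absolute factor of $1/\iota$. For this $T$, the inequalities $\tau\ge a\iota/2$ and $\tau\ge\eta_0/\iota$ give $\tau=\Omega(\tau_T)$. Inequality (2) then gives $\varepsilon=\Omega(\varepsilon_T)$. ∎

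Under the same hypotheses, minimizing over $T$ gives the best overheads among all protocols:
$$\tau^{\rm opt}=\Theta\Big(\sqrt{\frac{a}{\mu_G}}+\frac C{\mu_G}\Big),\qquad\varepsilon^{\rm opt}=\Theta\Big(\sqrt{\frac{a+\beta C}{\mu_G}}+\frac C{\mu_G}\Big).$$

The conflict is strongest when I/O overlaps perfectly with computation, so that $a=0$. Every protocol with $\tau=O(\tau^{\rm opt})$ then has $T=O(C)$ in Theorem 3(b), and so pays $\varepsilon=\Omega(\beta)$. This cost does not decrease as processors become more reliable, although $\varepsilon^{\rm opt}$ tends to zero.

## 5 Instantiating the model

We evaluate the formulas with parameters from [3]. The numbers below are leading terms, not simulation results. Our constants are too loose to certify them at these finite parameter values.

Take $\omega=1/2$, $\alpha=1$ and $\beta=10$ on the complete graph. Periods are in units of $\sqrt{C\mu}$, and overheads in units of $\sqrt{C/\mu}$.

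| Strategy | $T$ | $\tau$ | $\varepsilon$ |
|---|---|---|---|
| Global rollback [3], tuned for time | 1 | 1 | 11.5 |
| Global rollback [3], tuned for energy | 3.24 | 1.77 | 6.48 |
| Optimal frontier, $w=0$ | 1 | 1 | 11 |
| Optimal frontier, $w=1$ | 4.58 | 2.40 | 4.58 |

Letting $w\to0$ in Theorem 1(a) shows that the entry 11 is a lower bound for every protocol on $N$ processors that is time-optimal to first order. Such a protocol must pay about 2.4 times the minimum energy overhead.

Next, consider scalability. A $d$-dimensional torus with equal sides has $\nu(r)=\Theta(\min(N,r^d))$ for $r\ge1$, so
$$\mu_G=\Theta\big(\max(\mu_{\rm ind}/N,\ \mu_{\rm ind}^{1/(d+1)})\big),$$
with constants depending on $d$. Beyond roughly $\mu_{\rm ind}^{d/(d+1)}$ processors, the frontier of Theorem 3 no longer depends on $N$, up to constants. For fixed $C$ and $\omega<1$, the optimal time overhead is then of order $\mu_{\rm ind}^{-1/(2d+2)}$.

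With $\mu_{\rm ind}=125$ years and one step per second, $\mu_G$ levels off at about 12 hours for $d=1$, 21 minutes for $d=2$, and 4 minutes for $d=3$. For comparison, the platform MTBF at $10^8$ processors is about 40 seconds.

## 6 Conclusion

For black-box applications with independent failures and free message logging, the trade-off between time and energy applies to every protocol. In the regimes of Theorems 1 and 3, periodic checkpointing with local rollback reaches the frontier. It does so with the exact leading constant under global synchronization, and within absolute constants on all vertex-transitive graphs. Doing substantially better requires something outside the model, such as algebraic structure, compressible states, divisible tasks, failure prediction or variable speeds.

Two questions remain open. We do not know the exact constant on tori. Our product law also says nothing once the redundant work reaches the cost of full duplication.
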